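\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\mR{\mathbb{R}}
\def\bw{\mathbf{w}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bx{\mathbf{x}}
\def\bg{\mathbf{g}}\def\bh{\mathbf{h}}\def\bB{\mathbf{B}}\def\br{\mathbf{r}}
\def\bmu{\boldsymbol{\mu}}\def\bS{\boldsymbol{\Sigma}}
\def\bth{\boldsymbol{\theta}}\def\bz{\boldsymbol{\zeta}}
\def\cH{\mathcal{H}}\def\cK{\mathcal{K}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}

\begin{document}
\title{Large dimensional analysis of margin based classifiers under dependent heavy-tailed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the distribution of a large-margin classifier when the sample size is proportional to the dimension and the features are both dependent and heavy-tailed. The noise in each class is a Gaussian vector plus a linear mixture of independent sources, which may be sparse or have infinite variance. The covariance matrices, the mixing matrices and the matrix of means need only be bounded in operator norm. The penalty may be any strongly convex function minimized at zero. We prove that the whole weight vector is close, in Wasserstein distance, to the solution of an equivalent problem in which the noise matrix is replaced by independent scalar random functions. Without the sources this is the Gaussian formula of Huang and Yang. With them, the margin of a new observation has an infinitely divisible law, from which the precision can be computed. Stable sources of every index between one and two are covered, and an example shows that the theorem fails at index one.
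\end{abstract}

\noindent SVM, DWD, logistic regression, infinite variance, interpolation, nonlinear equation

\section{Introduction}

The support vector machine (SVM), distance weighted discrimination (DWD), penalized logistic regression (PLR) and the large-margin unified machine (LUM) all fit a hyperplane by minimizing a convex function of the margins. If the sample size $n$ is comparable to the dimension $p$, the fitted weight vector stays random in the limit. To compare these methods or to tune them, one needs its distribution.

\citet{HY} proposed a formula for this distribution in a two-class mixture with general covariance matrices $\bS_\pm$. Their Claim~1, obtained by the replica method, identifies the ridge-penalized estimator with an explicit Gaussian vector. Their Claim~2 expresses the precision through the normal distribution function. The derivation uses a central limit theorem for the scores. It therefore does not apply when the noise has infinite variance or contains rare large shocks.

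This paper proves a version of these claims that allows such noise and keeps a general dependence structure. Each shock may spread over many features, in a way that differs between the classes. Examples are moving averages of heavy-tailed innovations, independent component models and correlated Gaussian data with impulsive contamination. The equivalent of the estimator then solves the equation of Huang and Yang with one more term, built from independent random monotone functions. We prove that the equations for the laws of these functions have a solution, and that every solution describes the estimator. The signal may be localized or of high rank, and neither the loss nor the penalty has to be smooth.

{\bf Related work}. For Gaussian mixtures with general covariances, the replica formulas were proved by \citet{Loureiro}. They extend to data with asymptotically Gaussian projections \citep{MS,Dandi}. \citet{ML} showed that they must be corrected when informative factors are non-Gaussian, and analyzed linear factor mixtures with bounded fourth moments. \citet{Yaakoubi} proposed a theory for concentrated data. The most general rigorous result of this kind that we know is that of \citet{Zhang}, who allow dependent features and nonseparable penalties under a Poincar\'e inequality. In all these works the training noise is replaced by a Gaussian field and a quadratic term, and infinite variance is excluded.

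Heavy tails have been studied by the replica method. \citet{Adomaityte} treat Gaussian vectors multiplied by a random scale. The closest work to ours is \citet{Takanami}, who consider regression with i.i.d.\ symmetric stable features and a separable penalty. They introduce the law of a random convex function as the order parameter, and our equations are a counterpart of theirs. Their derivation is not rigorous, and it reduces the problem to a single coordinate. No such reduction is available for the dependent features and nonseparable penalties considered here. Related linear problems are understood in random matrix theory \citep{BDG,Au}. We know of no earlier result for a nonquadratic loss and a general linear mixture of infinite-variance sources.

Our proof compares the problem with many randomly interconnected copies of itself. It uses the interpolation of \citet{GT}, in the sparse form of \citet{BGT}, and a small random perturbation that decorrelates coordinates, as in \citet{M08}. The link between large covers of a graph and cavity equations appears in \citet{Vontobel}, and the passage to a limiting tree follows \citet{AS}. Interpolation usually gives an inequality in one direction. The main new step, Lemma~\ref{double}, shows that doubling a strongly convex-concave problem changes its value per coordinate by a polynomially small amount in either direction. The Gaussian part of the noise is removed by the inequality of \citet{Gordon}, used as in \citet{TOH} and \citet{Akhtiamov}.

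Section~\ref{method} describes the classifiers and Section~\ref{perf} states the results. Section~\ref{cases} treats special cases and the limits of the assumptions. Section~\ref{concl} concludes, and the proofs are in the Appendix.

\section{The Margin-Based Classifiers}\label{method}

The training set is $(\bx_i,y_i)\in\mR^p\times\{+1,-1\}$, $i=1,\dots,n$. Let $I_y=\{i:y_i=y\}$ and $n_y=|I_y|\ge1$. We study
\begin{equation}\label{class}
\hat\bw=\mathop{\rm argmin}_{\bw\in\mR^p}\Big\{\sum_{i=1}^nV(y_i\bx_i^T\bw)+J(\bw)\Big\}.
\end{equation}

\begin{assump}\label{a1}
The penalty $J:\mR^p\to[0,\infty)$ vanishes at $0$ and is $\lambda$-strongly convex, for a fixed $\lambda>0$. The loss is
\[
V(m)=\max_{0\le u\le1}\{-um-\ell(u)\},
\]
where $\ell$ is a fixed continuous convex function on $[0,1]$ with $\ell(0)=0$.
\end{assump}

A convex loss has this form if it tends to $0$ at $+\infty$ and $V(m)+m$ has a finite limit at $-\infty$. This includes all four methods. For instance, $\ell(u)=-u$ gives SVM, $\ell(u)=-u^{q/(q+1)}$ gives DWD, and $\ell(u)=u\log u+(1-u)\log(1-u)$ gives PLR. The penalty may be a ridge term plus an $L_1$, group or fusion term. Comparison with $\bw=0$ gives
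\begin{equation}\label{ball}
\|\hat\bw\|^2\le 2nV(0)/\lambda .
\end{equation}
An intercept is included by giving all observations one feature equal to $p^{-1/2}$. It is then penalized like any other coordinate; Section~\ref{cases} discusses the unpenalized case.

\section{Asymptotic Performance}\label{perf}

We condition on the labels and assume that, for $i\in I_y$,
\begin{equation}\label{model}
y_i\bx_i=\bmu_i+p^{-1/2}\bS_y^{1/2}\mathbf z_i+\bB_y\boldsymbol\epsilon_i .
\end{equation}
Here the $\bmu_i$ are deterministic, $\bS_y\succeq0$ and $\bB_y$ are deterministic $p\times p$ matrices, and $\mathbf z_i\sim N(0,\mathbf I_p)$. All the $\mathbf z_i$ and all coordinates of the $\boldsymbol\epsilon_i$ are independent.

\begin{assump}\label{a2}
(a) The ratio $n/p$ and the operator norms of $\bS_\pm$, of $\bB_\pm$ and of the $n\times p$ matrix with rows $\bmu_i^T$ are at most a constant $K$.

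(b) In class $y$ the coordinates of $\boldsymbol\epsilon_i$ are copies of a centered variable $\epsilon$ whose law depends on $y$ and $p$. The measures $p\,P(\epsilon\in\cdot)$ converge vaguely on $\mR\setminus\{0\}$ to a measure $\nu_y$, and
\begin{equation}\label{tail}
\lim_{\delta\downarrow0}\limsup_{p\to\infty}\ p\,E\big[\epsilon^2 1\{|\epsilon|\le\delta\}+|\epsilon|1\{|\epsilon|>1/\delta\}\big]=0 .
\end{equation}
\end{assump}

The two-component mixture is the case $\bmu_i=\bmu/\sqrt p$ with $\|\bmu\|$ bounded. Sub-clusters, and spikes with non-Gaussian scores of finite variance, are absorbed into the $\bmu_i$ by conditioning. Part (b) holds for $\epsilon=p^{-1/\gamma}\xi$ if $\xi$ is centered and $P(\pm\xi>x)\sim c_\pm x^{-\gamma}$ with $1<\gamma<2$. It also holds for shocks that occur with probability proportional to $1/p$ and have a fixed centered integrable law.

We now define the equivalent problem. Fix a cut-off $\delta\in(0,1)$ such that $\nu_\pm$ have no atoms at $\pm\delta$ or $\pm1/\delta$. Let $\nu_y^\delta$ be the restriction of $\nu_y$ to $\{\delta<|a|\le1/\delta\}$, and put
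\[
\ell_\delta(u)=\ell(u)+\frac{\delta u^2}2,\qquad \bar a_y=\int a\,\nu_y^\delta(da),\qquad \bmu_i^\delta=\bmu_i-\frac{\bar a_y}{p}\bB_y\mathbf 1\quad(i\in I_y).
\]
The loss $V_\delta$ associated with $\ell_\delta$ is differentiable, and $0\le V-V_\delta\le\delta/2$. Let $c>0$ be a strong convexity constant common to $J$ and $\ell_\delta$, independent of $p$. Label the columns $\mathbf b_j$ of $\bB_+$ and $\bB_-$ by disjoint sets $N_+$ and $N_-$. We call $j$ a \emph{source} and $i$ a \emph{row}. Write $v_j=\mathbf b_j^T\bw$ and $\bu_y=(u_i)_{i\in I_y}$.

Each class has four scalar parameters, $q_y,\hat q_y\ge0$ and $\chi_y,\tau_y\in[0,K/c]$, and two probability laws. The law $\pi_y$ is on continuous nondecreasing functions $R:\mR\to\mR$. The law $\rho_y$ is on continuous nonincreasing functions $U:\mR\to[0,1]$. Independently for each $j\in N_y$ and each $i\in I_y$, set
\begin{equation}\label{TS}
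T_j(v)=\sum_k a_kU_k(a_kv),\qquad S_i(u)=\sum_k a_k'R_k(a_k'u),
\end{equation}
where $\{(a_k,U_k)\}$ and $\{(a'_k,R_k)\}$ are Poisson processes with intensities $(n_y/p)\,\nu_y^\delta\otimes\rho_y$ and $\nu_y^\delta\otimes\pi_y$. The sums are finite, $T_j$ is nonincreasing and $S_i$ is nondecreasing. With independent standard Gaussian vectors $\bg_y\in\mR^p$ and $\bh_y\in\mR^{n_y}$, define
\begin{align}
\cK(\bw,\bu)&=J(\bw)-\sum_i\big\{u_i\bw^T\bmu_i^\delta+\ell_\delta(u_i)\big\},\nonumber\\
\cH(\bw,\bu)&=\cK(\bw,\bu)+\sum_y\Big\{\frac{\tau_y}2\bw^T\bS_y\bw-\sqrt{\hat q_y}\,\bg_y^T\bS_y^{1/2}\bw-\frac{\chi_y}2\|\bu_y\|^2-\sqrt{q_y}\,\bh_y^T\bu_y\Big\}.\label{H}
\end{align}
Let $(\tilde\bw,\tilde\bu)$ be the unique saddle point of
\begin{equation}\label{sur}
\min_{\bw\in\mR^p}\ \max_{\bu\in[0,1]^n}\Big\{\cH(\bw,\bu)-\sum_j\int_0^{v_j}T_j(v)\,dv-\sum_i\int_0^{u_i}S_i(u)\,du\Big\}.
\end{equation}
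Let $\tilde R_j(t)$ be the value of $v_j$ at the saddle point when $-tv_j$ is added to \eqref{sur}. Let $\tilde U_i(s)$ be the value of $u_i$ when $-su_i$ is added instead. The parameters are required to satisfy
\begin{gather}
\pi_y=\frac1p\sum_{j\in N_y}{\rm Law}(\tilde R_j),\qquad \rho_y=\frac1{n_y}\sum_{i\in I_y}{\rm Law}(\tilde U_i),\label{eq1}\\
q_y=\frac1pE\,\tilde\bw^T\bS_y\tilde\bw,\qquad \hat q_y=\frac1pE\|\tilde\bu_y\|^2,\label{eq2}\\
\sqrt{\hat q_y}\,\chi_y=\frac1pE\,\bg_y^T\bS_y^{1/2}\tilde\bw,\qquad \sqrt{q_y}\,\tau_y=-\frac1pE\,\bh_y^T\tilde\bu_y.\label{eq3}
\end{gather}

Below, $W_k$ is the Wasserstein distance of order $k$, for the Euclidean norm, between the laws of two random vectors.

\begin{theorem}\label{main}
Under Assumptions \ref{a1} and \ref{a2}, equations \eqref{eq1}--\eqref{eq3} have a solution for every $p$ and $\delta$. For any choice of solutions,
\begin{gather}
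\lim_{\delta\downarrow0}\limsup_{p\to\infty}W_2\big(\hat\bw/\sqrt p,\ \tilde\bw/\sqrt p\big)=0,\label{W2}\\
\lim_{\delta\downarrow0}\limsup_{p\to\infty}\ \sup_fE\big|f(\hat\bw/\sqrt p)-Ef(\tilde\bw/\sqrt p)\big|=0,\label{conc}
\end{gather}
where the supremum is over all $1$-Lipschitz $f:\mR^p\to\mR$. If $\nu_\pm$ are finite with bounded support and $\ell$ is strongly convex, the same conclusions hold with $\delta=0$, that is, with $\nu_y$ and $\ell$ themselves.
\end{theorem}

The function $\ell$ is strongly convex exactly when $V'$ is Lipschitz, as it is for PLR, DWD and LUM. In general, a diagonal argument allows $\delta$ to tend to zero slowly with $p$.

For the ridge penalty $J(\bw)=\lambda\|\bw\|^2/2$, the saddle point of \eqref{sur} is the solution of
\begin{gather}
\Big(\lambda\mathbf I_p+\sum_y\tau_y\bS_y\Big)\tilde\bw=\sum_y\sqrt{\hat q_y}\,\bS_y^{1/2}\bg_y+\sum_i\tilde u_i\bmu_i^\delta+\sum_j\mathbf b_jT_j(\mathbf b_j^T\tilde\bw),\label{kkt1}\\
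\tilde u_i=-V_\delta'\big(\tilde\bw^T\bmu_i^\delta+\sqrt{q_y}\,h_i+\chi_y\tilde u_i+S_i(\tilde u_i)\big),\qquad i\in I_y.\label{kkt2}
\end{gather}
Thus each source contributes a random nonlinear force along its own direction $\mathbf b_j$. In the two-component mixture, \eqref{kkt1} and \eqref{kkt2} are coupled only through finitely many scalar averages.

The theorem yields the law of the margin of a new observation.

\begin{corollary}\label{prec}
Let $(\bx,y)$ be a new observation of class $y$ from \eqref{model}, with mean $\bmu_0$ satisfying $\|\bmu_0\|\le K/\sqrt p$. Let $\hat F$ be the distribution function of $y\bx^T\hat\bw$ given the training set. Let $F$ be that of
\begin{equation}\label{margin}
E[\tilde\bw^T\bmu_0^\delta]+\sqrt{q_y}\,Z+S(0),
\end{equation}
where $Z\sim N(0,1)$ and $S$ is an independent copy of $S_i$, $i\in I_y$. Then the L\'evy distance satisfies
\[
\lim_{\delta\downarrow0}\limsup_{p\to\infty}E\,d_L(\hat F,F)=0 .
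\]
\end{corollary}

The precision in class $y$ is therefore asymptotically $1-F(0)$ whenever the functions $F$ are equicontinuous at $0$. This is the case, for example, if $q_y$ stays away from zero.

\section{Special Cases and Range of Validity}\label{cases}

{\bf Gaussian noise}. Take $\nu_\pm=0$ and $\bmu_i=\bmu/\sqrt p$. Then $T_j=S_i=0$, and \eqref{kkt1} becomes
\[
\tilde\bw=(\tau_+\bS_++\tau_-\bS_-+\lambda\mathbf I_p)^{-1}\Big(\sum_y\sqrt{\hat q_y}\,\bS_y^{1/2}\bg_y+\sqrt p\,\bmu\cdot\frac1p\sum_i\tilde u_i\Big).
\]
This is the vector in Claim~1 of \citet{HY}. Our $\tau,\hat q,\chi,q$ play the roles of their $\xi,\xi_0,q,q_0$. Equation \eqref{kkt2} is their proximal equation, and \eqref{margin} is the normal law of their Claim~2.

{\bf Stable noise}. Let $\bS_y=0$, and let $p^{1/\gamma}\epsilon$ be standard symmetric $\gamma$-stable with distribution function $F_\gamma$, where $1<\gamma<2$. Put $s_y(\bw)=(p^{-1}\sum_{j\in N_y}|\mathbf b_j^T\bw|^\gamma)^{1/\gamma}$. When $s_y(\bw)>0$, the precision of a fixed $\bw$ is $F_\gamma(\bmu_0^T\bw/s_y(\bw))$. Both $s_y(\bw)$ and $\bmu_0^T\bw$ are Lipschitz functions of $\bw/\sqrt p$. By \eqref{conc}, the precision of $\hat\bw$ is asymptotically
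\[
F_\gamma\big(E\bmu_0^T\tilde\bw\,/\,Es_y(\tilde\bw)\big),
\]
provided the denominator stays away from zero. The formula involves the individual columns of $\bB_y$, whereas Gaussian sources would enter only through $\bB_y\bB_y^T$.

{\bf The theorem fails at index one}. Take $n=p$, the hinge loss, $J=\|\bw\|^2/2$ and $\bS_\pm=0$, and let $p\epsilon$ be standard Cauchy. For a unit vector $\mathbf e$, let $\bmu_i=\mathbf e/\sqrt p$ and $\bB_\pm=\kappa_p\mathbf e\mathbf 1^T/\sqrt p$, with $\kappa_p=1/\log\log p$. Then $\hat\bw=\sqrt p\,\hat r\mathbf e$, where $\hat r$ minimizes
\[
\frac1n\sum_iV\big(r(1+\kappa_p\xi_i)\big)+\frac{r^2}2
\]
and the $\xi_i$ are i.i.d.\ Cauchy. The minimum is at most $1$. The sample means of the positive and negative parts of $\kappa_p\xi_i$ both diverge in probability, so $\hat r\to0$.

For fixed $\delta$, the truncated noise is negligible because $\kappa_p\to0$. Propositions \ref{jumps} and \ref{gauss} below do not use \eqref{tail}. They show that $\mathbf e^T\tilde\bw/\sqrt p$ tends to the minimizer of $V_\delta(r)+r^2/2$, which tends to $1$ as $\delta\downarrow0$. Hence \eqref{W2} is false here, and the condition on large entries in \eqref{tail} cannot be dropped.

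{\bf An unpenalized intercept}. Suppose that the scores are $\bx_i^T\bw+w_0$ with $w_0$ unpenalized, and that $n_\pm/p$ are bounded below. Adding the penalty $\lambda_0pw_0^2/2$ gives a problem covered by Theorem~\ref{main}. By strong convexity, this moves $\hat\bw/\sqrt p$ by at most $|\hat w_0|\sqrt{\lambda_0/\lambda}$. Moreover $\hat w_0=O_P(1)$. Indeed, apply \eqref{twoone} below to the sources truncated at a large constant. With \eqref{ball} and Assumption~\ref{a2}, it shows that the median of $|\bx_i^T\hat\bw|$ in each class is $O_P(1)$. The total loss is at most $nV(0)$ and $V(m)\ge-m-\ell(1)$, which bounds $\hat w_0$. The theorem therefore describes the weight vector as $\lambda_0\downarrow0$. We make no claim about the limit of $\hat w_0$, which need not be unique.

\section{Conclusion}\label{concl}

The Gaussian description of a margin-based classifier extends to dependent noise with heavy tails or rare shocks, once a random monotone force is added along each source direction. The description concerns the whole weight vector and needs only norm bounds on the means and the mixing matrices.

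Three restrictions remain. The penalty must be strongly convex, so the separability transition is not treated. When $\nu_\pm$ have infinite mass or unbounded support, or the loss is the hinge loss, the equivalent problem contains a cut-off that is removed after $p\to\infty$. Finally, the condition on small entries in \eqref{tail} excludes dense non-Gaussian sources of finite variance. Such sources cannot always be replaced by Gaussian ones \citep{ML}, and for them our theorem does not supersede the results cited in the Introduction.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\def\theequation{A\arabic{equation}}

We pass from $\hat\bw$ to $\tilde\bw$ through two intermediate vectors. For each class $y$ and each pair $i\in I_y$, $j\in N_y$, take an independent Poisson process of intensity $\nu_y^\delta/p$. Call each of its points $a$ an \emph{edge} of weight $a$ between $i$ and $j$, and put
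\[
\cE(\bw,\bu)=-\sum_{\text{edges }(i,j,a)}a\,u_iv_j .
\]
Let $\hat\bw^\delta$ be the estimator \eqref{class} with loss $V_\delta$, and with $\epsilon_{ij}$ replaced by the total weight of the edges between $i$ and $j$ minus $\bar a_y/p$. It is the first component of the saddle point of
\begin{equation}\label{true}
\cK+\cE-p^{-1/2}\sum_y\bu_y^T\mathbf G_y\bS_y^{1/2}\bw ,
\end{equation}
where the $\mathbf G_y$ are standard Gaussian matrices. Let $(\bar\bw,\bar\bu)$ be the saddle point of $\cH+\cE$. We compare $\tilde\bw$ with $\bar\bw$, then $\bar\bw$ with $\hat\bw^\delta$, and last $\hat\bw^\delta$ with $\hat\bw$.

Until Lemma~\ref{trunc}, $\delta$ is fixed. We use only that $\nu_\pm^\delta$ are finite and supported in a bounded interval $[-a_0,a_0]$, and that $\ell_\delta$ is strongly convex. Constants $C$ may depend on $\delta$, but not on $p$ or on the solution of \eqref{eq1}--\eqref{eq3}. We write $\bth=(\bw,\bu)$.

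We need two facts about a function $\Phi$ of a Poisson process with finite intensity $m$ \citep{LP}. Let $\Delta_e$ be the change in $\Phi$ when the point $e$ is added. Then ${\rm Var}\,\Phi\le\int E\Delta_e^2\,m(de)$. Also, the derivative of $E\Phi$ when $m$ moves in the direction $\dot m$ is $\int E\Delta_e\,\dot m(de)$.

\subsection*{Stability and existence of a solution}

Call a continuous function on $\mR^p\times[0,1]^n$ \emph{$c$-regular} if it is $c$-strongly convex in $\bw$ and $c$-strongly concave in $\bu$. Such a function has a unique saddle point.

\begin{lemma}\label{stab}
Let $\cF$ be $c$-regular.

(a) If $\bth$ and $\bth'$ are the saddle points of $\cF-\mathbf t^T\bw-\mathbf s^T\bu$ and $\cF-\mathbf t'^T\bw-\mathbf s'^T\bu$, then
\[
c\|\bth-\bth'\|^2\le(\mathbf t-\mathbf t')^T(\bw-\bw')-(\mathbf s-\mathbf s')^T(\bu-\bu').
\]
(b) Let $Q$ be $C^1$ and let $\cF+Q$ be $(c/2)$-regular. The saddle points $\bth,\bth'$ and values $\Phi,\Phi'$ of $\cF$ and $\cF+Q$ satisfy
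\[
\|\bth'-\bth\|\le\tfrac2c\|\nabla Q(\bth)\|,\qquad|\Phi'-\Phi-Q(\bth)|\le\tfrac1c\|\nabla Q(\bth)\|^2.
\]
\end{lemma}

\begin{proof}
A $c$-regular function $\cF_1$ with saddle point $\bth$ satisfies $\cF_1(\bw',\bu)-\cF_1(\bw,\bu')\ge\frac c2\|\bth-\bth'\|^2$. Adding this inequality for the two problems gives (a).

The first order conditions show that $\bth$ is the saddle point of $\cF+Q-\langle\nabla Q(\bth),\cdot\rangle$. So (a) gives the first bound in (b). For the second, bound $\Phi'$ from above by fixing $\bw$ and from below by fixing $\bu$ at their values in $\bth$, and use $(c/2)$-regularity.
\end{proof}

We call added linear terms \emph{fields}. By (a), the saddle point is a Lipschitz function of the fields. By (b), the gradient of the value with respect to $(\mathbf t,\mathbf s)$ is $-\bth$. In particular $\tilde R_j$ is nondecreasing, $\tilde U_i$ is nonincreasing, and both are $C$-Lipschitz.

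\begin{proof}[Existence of a solution]
Let $d_j$ be the number of terms in $T_j$. Fix $\bu=\tilde\bu$ in \eqref{sur} and compare $\tilde\bw$ with $0$. Since $\int_0^vT_j\le vT_j(0)$, $|T_j(0)|\le a_0d_j$ and $0\le\tilde u_i\le1$, we get
\begin{equation}\label{apriori}
\|\tilde\bw\|\le C\big(\sqrt p+\|\bg_+\|+\|\bg_-\|+\|\mathbf d\|\big),\qquad E\|\tilde\bw\|^4\le Cp^2,
\end{equation}
whenever $\hat q_\pm\le K$. The constant does not depend on $q_\pm$, $\pi_\pm$ or $\rho_\pm$. In particular every solution has $q_\pm\le C$.

Restrict $\hat q_y$ to $[0,K]$ and $q_y$ to $[0,C]$. Restrict $\pi_y$ and $\rho_y$ to laws on $C$-Lipschitz functions, with $\int R(0)^2d\pi_y\le C$. Functions carry the locally uniform topology and laws the weak topology, so the parameter set is convex and compact.

Map $(\pi,\rho,q,\hat q)$ to the right sides of \eqref{eq1} and \eqref{eq2}. Map $\chi_y$ to the projection onto $[0,K/c]$ of $\chi_y+\Gamma_y-\sqrt{\hat q_y}\chi_y$, where $\Gamma_y=E\bg_y^T\bS_y^{1/2}\tilde\bw/p$. Treat $\tau_y$ in the same way. By \eqref{apriori}, the parameter set is preserved when its constants are large enough.

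This map is continuous. Along a convergent sequence of parameters, couple the finitely many functions in \eqref{TS} so that they converge almost surely. Lemma~\ref{stab}(b) gives convergence of the saddle point under every fixed field, and \eqref{apriori} gives uniform integrability. The Schauder--Tychonoff theorem now provides a fixed point.

Gaussian integration by parts and Lemma~\ref{stab}(a) give $0\le\Gamma_y\le\sqrt{\hat q_y}K/c$. Hence $\Gamma_y=\sqrt{\hat q_y}\chi_y$ at the fixed point, even if $\chi_y$ is an endpoint of its interval. The same argument applies to $\tau_y$.
\end{proof}

\subsection*{Comparison with the doubled problem}

We work in a class of problems that is closed under taking copies. A \emph{system of size $p$} has rows, sources and edges as above, with $n\le Kp$ and $\|\bB_\pm\|\le K$. Its objective is
\[
\cH_0(\bth)-\bth^T\mathbf A\bz+\cE(\bth).
\]
Here $\cH_0$ is deterministic and $c$-regular, with a saddle point of norm at most $C\sqrt p$. The vector $\bz$ is standard Gaussian and independent of the edges, and $\|\mathbf A\|\le C$. The argument for \eqref{apriori} shows that $\cH+\cE$ is a system, with $\bz=(\bg_\pm,\bh_\pm)$.

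The \emph{$L$-fold lift} of a system is formed by adding $L$ independent copies of $\cH_0-\bth^T\mathbf A\bz$, each in its own variables. The copies are called \emph{blocks}. Edges have intensity $\nu_y^\delta/(Lp)$ between every row and every source of class $y$, whatever their blocks. The lift is a system of size $Lp$ with the same constants, and its twofold lift is the $2L$-fold lift.

\emph{Pinning} at scale $\eta\in(0,1]$ means adding the fields $-\sum_i\omega_iu_i-\sum_j\omega_jv_j$. The $\omega$'s are independent of each other and of everything else, with density $\varphi(\omega)\propto(1+\omega^2/\eta^2)^{-3}$. They have a finite fourth moment, and
\begin{equation}\label{LR}
\Lambda_s(\omega):=\varphi(\omega-s)/\varphi(\omega)\le8(1+s^2/\eta^2)^3 .
\end{equation}

\begin{lemma}\label{var}
The saddle point $\bth$ and value $\Phi$ of a system satisfy $E\|\bth\|^2\le Cp$ and ${\rm Var}\,\Phi\le Cp$. These bounds remain true under pinning and with any edge intensities bounded by $C\nu_y^\delta/p$. They also remain true if one adds $\sum_i\vartheta_i(u_i,\omega_i)$, where $|\vartheta_i|,|\partial_u\vartheta_i|\le1$ and $|\partial_u^2\vartheta_i|\le c/2$.
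\end{lemma}

\begin{proof}
Apply Lemma~\ref{stab}(b) to $\cH_0$, with $Q$ the sum of all other terms. The matrix of total edge weights has independent entries with means and variances $O(1/p)$. So $E\|\nabla Q\|^2\le Cp$ at the deterministic saddle point of $\cH_0$. This proves the first bound.

Let $\Delta_{ij}(a)$ be the change in $\Phi$ when the edge $(i,j,a)$ is added. Fix $\bw$ for an upper bound and $\bu$ for a lower bound. Since $0\le u_i\le1$, this gives
\begin{equation}\label{Delta}
|\Delta_{ij}(a)|\le C(1+|v_j|).
\end{equation}
Setting $\omega_i$ to zero changes $\Phi$ by at most $|\omega_i|+2$. Setting $\omega_j$ to zero changes it by at most $|\omega_jv_j^0|+C\omega_j^2$, where $v_j^0$ is the new value of $v_j$. This value is independent of $\omega_j$, and $|v_j^0|\le|v_j|+C|\omega_j|$. Finally, $\nabla_{\bz}\Phi=-\mathbf A^T\bth$. The Efron--Stein inequality and the Poisson and Gaussian Poincar\'e inequalities give ${\rm Var}\,\Phi\le C(p+E\|\bth\|^2)$.
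\end{proof}

An \emph{observable} is a function $Q=Q_0(\bth)+\bth^T\mathbf A'\bz$, where $\nabla Q_0$ is $1$-Lipschitz, $\|\nabla Q_0(0)\|\le\sqrt p$ and $\|\mathbf A'\|\le1$. For $0<\varepsilon\le c/2$, adding $\varepsilon Q$ to a system gives another system, with constants independent of $\varepsilon$ and $Q$. Call its value $\Phi^\varepsilon$. Lemmas \ref{stab}(b) and \ref{var} give
\begin{equation}\label{obs}
E|\Phi^\varepsilon-\Phi-\varepsilon Q(\bth)|\le C\varepsilon^2p,\qquad E|Q(\bth)-EQ(\bth)|\le Cp^{3/4}.
\end{equation}
The second bound follows from the first and the variance bound, with $\varepsilon$ of order $p^{-1/4}$.

\begin{lemma}\label{double}
Let $\phi_L^\eta$ be the expected value of the pinned $L$-fold lift of a system of size $p$, divided by $Lp$. For $p\ge p_0(\eta)$,
\[
|\phi_2^\eta-\phi_1^\eta|\le C_\eta\,p^{-1/64}.
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\eta$. Take two pinned blocks, and let $\sigma_i,\sigma_j\in\{\pm1\}$ indicate the block of a row or source. For $r\in[0,1]$, give a pair $(i,j)$ of class $y$ the edge intensity $(1+r\sigma_i\sigma_j)\nu_y^\delta/(2p)$. Then $r=0$ is the twofold lift, and $r=1$ is a pair of independent systems. The value satisfies
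\begin{equation}\label{deriv}
\frac d{dr}\frac{E\Phi}{2p}=\frac1{4p^2}\sum_y\int\sum_{i,j\text{ of class }y}\sigma_i\sigma_j\,E\Delta_{ij}(a)\,\nu_y^\delta(da).
\end{equation}
We bound the inner sum uniformly in $r$ and in $0<|a|\le a_0$.

\emph{Step 1: separating the two ends of an edge.} Fix $i$ and $j$. When $-su_i-tv_j$ is added to the objective, denote the value by $\Phi(s,t)$ and the values of $u_i,v_j$ by $U(s,t),R(s,t)$. The function $\Phi(s,t)$ is convex in $s$ and concave in $t$, with gradient $-(U,R)$.

Let $u^a,v^a$ be the values of $u_i,v_j$ after the edge $(i,j,a)$ is added. That problem has the same saddle point as the problem with fields $(s,t)=(av^a,au^a)$. Hence $(av^a,au^a)$ is a saddle point, with value $\Delta_{ij}(a)$, of
\begin{equation}\label{two}
\Phi(s,t)-\Phi(0,0)+st/a .
\end{equation}
Compare this function with
\begin{equation}\label{twosep}
\Phi(s,0)+\Phi(0,t)-2\Phi(0,0)+st/a .
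\end{equation}
The equations $u^*=U(av^*,0)$ and $v^*=R(0,au^*)$ have a solution, since a continuous map of $[0,1]$ to itself has a fixed point. Then $(av^*,au^*)$ is a saddle point of \eqref{twosep}, with value
\begin{equation}\label{kappa}
\kappa=-a\Big\{\int_0^{v^*}U(av,0)\,dv+\int_0^{u^*}R(0,au)\,du-u^*v^*\Big\}.
\end{equation}

Let $\beta\ge1$. On the event $|v_j|\le\beta$, Lemma~\ref{stab} bounds $|v^a|$ and $\sup_{|t|\le a_0}|R(0,t)|$ by $\beta'=C\beta$. Both saddle points then lie in the rectangle $\Omega=[-a_0\beta',a_0\beta']\times[-a_0,a_0]$.

As a function of all the pinning fields $\boldsymbol\omega$, the value has a $C$-Lipschitz gradient. Its Hessian $\mathbf D$ therefore exists almost everywhere and has operator norm at most $C$. Put
\[
e_{ij}=\iint_\Omega|D_{ij}(\boldsymbol\omega+s\mathbf e_i+t\mathbf e_j)|\,ds\,dt .
\]
Almost surely, \eqref{two} and \eqref{twosep} differ by at most $e_{ij}$ on $\Omega$. So $|\Delta_{ij}(a)-\kappa|\le e_{ij}$ when $|v_j|\le\beta$.

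\emph{Step 2: a product formula.} Let $\iota(x;X)=1\{0<x<X\}-1\{X<x<0\}$. We claim that
\begin{equation}\label{prod}
\kappa=-a\int_{\mR}\int_0^1\iota\big(v;R(0,au)\big)\,\iota\big(u;U(av,0)\big)\,du\,dv .
\end{equation}
Call the two factors $F_1$ and $F_2$, and let $F_1^*=\iota(v;v^*)$ and $F_2^*=\iota(u;u^*)$. The integral of $F_1^*F_2+F_1F_2^*-F_1^*F_2^*$ is the expression in braces in \eqref{kappa}. It remains to show that $(F_1-F_1^*)(F_2-F_2^*)=0$ almost everywhere.

If $F_1\ne F_1^*$, then $v$ lies between $R(0,au^*)$ and $R(0,au)$. Monotonicity gives $a(u-u^*)(v-v^*)\ge0$. If $F_2\ne F_2^*$, then $u$ lies between $U(av^*,0)$ and $U(av,0)$, which gives the opposite inequality. Both hold only on a null set, and \eqref{prod} follows.

Now evaluate both factors at the same fields:
\[
\kappa_{ij}=-a\int_{-\beta'}^{\beta'}\int_0^1\iota\big(v;R(av,au)\big)\,\iota\big(u;U(av,au)\big)\,du\,dv .
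\]
For almost every $u$, the first factor differs from $F_1$ only if
\[
|v-R(0,au)|\le\sup_{|s|\le a_0\beta'}|R(s,au)-R(0,au)|\le\int_{|s|\le a_0\beta'}|D_{ij}(\boldsymbol\omega+s\mathbf e_i+au\mathbf e_j)|\,ds .
\]
Changing the first factor thus costs at most $2e_{ij}$. The same argument, with $u$ and $v$ exchanged, applies to the second. When $|v_j|\le\beta$, the integrand of \eqref{prod} vanishes for $|v|>\beta'$. When $|v_j|>\beta$, both $|\Delta_{ij}(a)|$ and $|\kappa_{ij}|$ are at most $C|v_j|$, by \eqref{Delta}. In all cases,
\[
|\Delta_{ij}(a)-\kappa_{ij}|\le5e_{ij}+Cv_j^2/\beta .
\]
Shifting $\omega_i,\omega_j$ and using \eqref{LR} gives $Ee_{ij}\le C\beta^7E|D_{ij}|$. Also $\sum_{i,j}|D_{ij}|\le Cp\|\mathbf D\|_F\le Cp^{3/2}$. With Lemma~\ref{var} we obtain
\begin{equation}\label{err1}
p^{-2}\sum_{i,j}E|\Delta_{ij}(a)-\kappa_{ij}|\le C(\beta^7p^{-1/2}+\beta^{-1}).
\end{equation}

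\emph{Step 3: symmetry of the blocks.} The same shift gives
\[
E\kappa_{ij}=-a\int_{-\beta'}^{\beta'}\int_0^1E\big[\iota(v;v_j)\Lambda_{au}(\omega_j)\cdot1\{u<u_i\}\Lambda_{av}(\omega_i)\big]\,du\,dv .
\]
Here $\Lambda_{au}\le C$ and $\Lambda_{av}\le C\beta^6$. Summing over the rows and sources of class $y$,
\begin{equation}\label{err2}
p^{-2}\Big|\sum_{i,j}\sigma_i\sigma_jE\kappa_{ij}\Big|\le\frac Cp\int_{-\beta'}^{\beta'}\int_0^1E\Big|\sum_i\sigma_i1\{u<u_i\}\Lambda_{av}(\omega_i)\Big|\,du\,dv .
\end{equation}
Let $\vartheta:\mR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Replace the indicator by $\vartheta(p^{1/8}(u_i-u))$. After integration over $u$, this changes the right side of \eqref{err2} by at most $C\beta^7p^{-1/8}$.

For fixed $u$ and $v$, call the resulting sum $X$. Exchanging the blocks shows that $EX=0$. Add $\varepsilon\beta^{-6}X$ to the objective, with $\varepsilon=p^{-3/8}$. Its summands have first derivatives $O(p^{-1/4})$ and second derivatives $O(p^{-1/8})$, so Lemmas \ref{stab}(b) and \ref{var} apply for large $p$. They show that $\varepsilon\beta^{-6}X$ is within $C\sqrt p$ of the difference of two values, each of variance $O(p)$. Hence $E|X|\le C\beta^6p^{7/8}$, and \eqref{err2} is at most $C\beta^7p^{-1/8}$.

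Together with \eqref{err1}, this bounds \eqref{deriv} by $C(\beta^7p^{-1/8}+\beta^{-1})$. Take $\beta=p^{1/64}$.
\end{proof}

\subsection*{The limit of large lifts}

\begin{lemma}\label{tree}
Fix $p$ and a solution of \eqref{eq1}--\eqref{eq3}. Let $(\bth_o)_{o\le L}$ be the saddle point of the unpinned $L$-fold lift of $\cH+\cE$. For every observable $Q$,
\[
\lim_{L\to\infty}EQ(\bth_1,\bz_1)=EQ(\tilde\bth,\bz).
\]
\end{lemma}

\begin{proof}
Constants may now depend on $p$. Regard the blocks as the vertices of a random multigraph. A vertex $o$ is marked by $\bz_o$, and an edge by its row, source and weight. The degrees have bounded moments of all orders.

Explore a ball of fixed radius in this graph. As $L\to\infty$, the probability of meeting a block twice tends to zero. The ball therefore converges in total variation to that of a Galton--Watson tree. In this tree, each source of class $y$ has a Poisson process of child edges of intensity $(n_y/p)\nu_y^\delta$. Each such edge ends at a uniformly chosen class-$y$ row of a new block. Likewise, each row has child edges of intensity $\nu_y^\delta$, ending at uniformly chosen sources. By the Mecke formula \citep{LP}, the graph seen from a typical edge converges to two independent such trees joined by that edge.

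For $k\ge2$, define the \emph{local problem} at $o$ as follows. Keep the blocks within distance $k$ of $o$ and the edges among them. To each block at distance $k$, attach fresh independent functions $T_j,S_i$ as in \eqref{sur}. Denote the saddle point by $\bth^{(o)}$. In the lift and in the local problems, the argument for \eqref{apriori} bounds the variables of a block linearly in terms of its $\|\bz\|$ and its number of edges and fresh terms. All their moments are thus bounded uniformly in $L$ and $k$.

Consider a child block that carries fresh functions. It is a copy of problem \eqref{sur}. Suppose that its row $i$ is joined to a source $j$ of its parent by an edge of weight $a$. By the first order conditions, $u_i=\tilde U_i(av_j)$, and the child exerts the field $a\tilde U_i(av_j)$ on $v_j$. Since $i$ is uniform, \eqref{eq1} says that $\tilde U_i$ has law $\rho_y$. The same holds with rows and sources exchanged. We conclude:
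\begin{quote}
$(*)$ On the limiting tree, a generation of children carrying fresh functions acts on its parents exactly as fresh functions $T_j,S_i$ would, independently of the earlier generations.
\end{quote}
By induction, $(\bth_o^{(o)},\bz_o)$ converges in law to $(\tilde\bth,\bz)$ for every $k$. It remains to show that
\begin{equation}\label{goal}
\lim_{k\to\infty}\limsup_{L\to\infty}\frac1L\sum_oE\|\bth_o^{(o)}-\bth_o\|^2=0 .
\end{equation}

For an edge $e$, let $u_e,v_e$ be the values at its two ends in the lift. Let $u'_e,v'_e$ be these values in the local problem centered at the block of its source. Let $u''_e,v''_e$ be those in the local problem centered at the block of its row. Both $\bth_o$ and $\bth_o^{(o)}$ are saddle points of the $o$th copy of $\cH$, under the fields exerted by the edges at $o$. Apply Lemma~\ref{stab}(a) to each block and sum:
\begin{align}
c\sum_o\|\bth_o^{(o)}-\bth_o\|^2&\le\sum_ea_e\big\{(u_e'-u_e)(v'_e-v_e)-(u''_e-u_e)(v''_e-v_e)\big\}\nonumber\\
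&=\sum_ea_e\big\{u'_ev'_e-u''_ev''_e-v_e(u'_e-u''_e)-u_e(v'_e-v''_e)\big\}.\label{flux}
\end{align}
The variables $u_e,v_e$ do not depend on the fresh functions. In expectation, we may therefore average $u'_e-u''_e$ and $v'_e-v''_e$ over those functions first.

On the limiting pair of trees, cut the source side at depth $k$ and the row side at depth $l$, and attach fresh functions. Let $X_{k,l}\in\mR^2$ be the pair of values at the ends of the joining edge. Let $\mathcal G_{k,l}$ be generated by the cut trees and the marks of that edge, and let $Y_{k,l}=E[X_{k,l}\mid\mathcal G_{k,l}]$. The primed pair corresponds to $X_{k,k-1}$, and the doubly primed pair to $X_{k-1,k}$.

By $(*)$, the variables $X_{k+1,l}$, $X_{k,l+1}$ and $X_{k,l}$ have the same conditional law given $\mathcal G_{k,l}$. This has two consequences. First, $L^{-1}E\sum_ea_e(u'_ev'_e-u''_ev''_e)\to0$. Second, $Y_{k,l}$ is an $L^2$-bounded martingale along every increasing path of indices. Thus $Y_{k,k-1}$ and $Y_{k-1,k}$ both converge in $L^2$ to the limit of $Y_{k,k}$. By \eqref{flux} and the Cauchy--Schwarz inequality, the upper limit in \eqref{goal} is at most $C\|Y_{k,k-1}-Y_{k-1,k}\|_{L^2}$, which tends to zero.
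\end{proof}

\begin{proposition}\label{jumps}
Uniformly over observables and over solutions of \eqref{eq1}--\eqref{eq3},
\[
E|Q(\bar\bth)-EQ(\tilde\bth)|=o(p).
\]
Moreover, $\sup_fE|f(\bar\bw/\sqrt p)-Ef(\tilde\bw/\sqrt p)|\to0$, the supremum being over $1$-Lipschitz $f$.
\end{proposition}

\begin{proof}
Let $\phi_L$ be the unpinned version of $\phi^\eta_L$. Lemmas \ref{stab}(b) and \ref{var} give $|\phi_L-\phi_L^\eta|\le C\eta$. Apply Lemma~\ref{double} to the lifts of sizes $p,2p,4p,\dots$ and sum the geometric series. This gives
\[
\sup_{L=2^k}|\phi_L-\phi_1|\le C\eta+C_\eta p^{-1/64}.
\]
Use this bound for the two systems $\cH+\cE$ and $\cH+\varepsilon Q+\cE$. The sum of $Q$ over the blocks is an observable of the lift. The first bound in \eqref{obs} and Lemma~\ref{tree} therefore give
\[
p^{-1}|EQ(\bar\bth)-EQ(\tilde\bth)|\le C\varepsilon+(C\eta+C_\eta p^{-1/64})/\varepsilon .
\]
Let $p\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. With the second bound in \eqref{obs}, this proves the first assertion.

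By \citet{LL}, a $1$-Lipschitz function is uniformly within $\kappa$ of a $1$-Lipschitz function $f_\kappa$ whose gradient is $(C/\kappa)$-Lipschitz, with $C$ independent of the dimension. For fixed $\kappa$, the function $pf_\kappa(\bw/\sqrt p)$ is a constant multiple of an observable. The second assertion follows by letting $\kappa\to0$.
\end{proof}

\subsection*{The Gaussian part of the noise}

We use the inequality of \citet{Gordon} in the following form. Let $X$ and $Y$ be continuous centered Gaussian processes on a product of two compact sets. Suppose that $EX_{\bw,\bu}X_{\bw',\bu'}\ge EY_{\bw,\bu}Y_{\bw',\bu'}$, with equality when $\bw=\bw'$. Then for every continuous $\psi$,
\[
E\min_\bw\max_\bu(X+\psi)\ge E\min_\bw\max_\bu(Y+\psi).
\]

\begin{proposition}\label{gauss}
$W_1(\hat\bw^\delta/\sqrt p,\ \bar\bw/\sqrt p)\to0$.
\end{proposition}

\begin{proof}
Write $\br_y=\bS_y^{1/2}\bw$ and $\psi=\cK+\cE$. Proposition~\ref{jumps} and \eqref{eq2}--\eqref{eq3} show that, up to errors $o_P(p)$,
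\begin{equation}\label{four}
\|\bar\br_y\|^2=pq_y,\quad\|\bar\bu_y\|^2=p\hat q_y,\quad\bg_y^T\bar\br_y=p\sqrt{\hat q_y}\chi_y,\quad\bh_y^T\bar\bu_y=-p\sqrt{q_y}\tau_y .
\end{equation}
Restrict $\bw$ to a ball of radius $C\sqrt p$ that contains $\hat\bw^\delta$ and, with probability tending to one, $\bar\bw$. This is possible by \eqref{ball} and \eqref{obs}. Let $f$ be $1$-Lipschitz with $f(0)=0$, and put $Q(\bw)=pf(\bw/\sqrt p)$. Let $\Phi(\varepsilon)$ be the min-max value of \eqref{true} plus $\varepsilon Q$. Define
\begin{align*}
X&=-p^{-1/2}\sum_y\big(\bu_y^T\mathbf G_y\br_y+Z_y\|\bu_y\|\|\br_y\|\big),\\
Y&=-p^{-1/2}\sum_y\big(\|\bu_y\|\,\bg_y^T\br_y+\|\br_y\|\,\bh_y^T\bu_y\big),
\end{align*}
where the $Z_y$ are independent standard normal variables. The covariance of $X$ minus that of $Y$ is
\[
p^{-1}\sum_y\big(\|\bu_y\|\|\bu_y'\|-\bu_y^T\bu'_y\big)\big(\|\br_y\|\|\br'_y\|-\br_y^T\br'_y\big)\ge0,
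\]
and it vanishes if $\bw=\bw'$ or $\bu=\bu'$. The terms containing $Z_y$ are uniformly $O(\sqrt p)$ in expectation. Condition on the edges and apply Gordon's inequality. For $\varepsilon=0$, also exchange the minimum and the maximum and apply it to the negative of the objective. We obtain
\begin{equation}\label{gordon}
\begin{split}
E\Phi(\varepsilon)&\ge E\min_\bw\max_\bu(\psi+\varepsilon Q+Y)-C\sqrt p,\\
E\Phi(0)&\le E\max_\bu\min_\bw(\psi+Y)+C\sqrt p .
\end{split}
\end{equation}

Put $\Psi=\psi(\bar\bw,\bar\bu)+p\sum_y(q_y\tau_y-\hat q_y\chi_y)$. The function $A(\bw)=\psi(\bw,\bar\bu)-\sum_y\sqrt{\hat q_y}\bg_y^T\br_y$ is $\lambda$-strongly convex, and $\bar\bw$ minimizes $A+\sum_y\tau_y\|\br_y\|^2/2$. The first order condition and the Cauchy--Schwarz inequality give
\[
A(\bw)\ge A(\bar\bw)-\sum_y\tau_y\big(\|\bar\br_y\|\|\br_y\|-\|\bar\br_y\|^2\big)+\frac\lambda2\|\bw-\bar\bw\|^2 .
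\]
By \eqref{four}, uniformly on the ball,
\[
(\psi+Y)(\bw,\bar\bu)=A(\bw)+\sum_y\tau_y\sqrt{pq_y}\,\|\br_y\|+o_P(p)\ge\Psi+\frac\lambda2\|\bw-\bar\bw\|^2-o_P(p).
\]
Similarly, $\bar\bu$ maximizes $\psi(\bar\bw,\bu)-\sum_y(\sqrt{q_y}\bh_y^T\bu_y+\chi_y\|\bu_y\|^2/2)$. The same two steps give $(\psi+Y)(\bar\bw,\bu)\le\Psi+o_P(p)$, uniformly in $\bu$.

The min-max in \eqref{gordon} is therefore at least $\Psi+\varepsilon Q(\bar\bw)-\varepsilon^2p/(2\lambda)-o_P(p)$, and the max-min is at most $\Psi+o_P(p)$. Both are bounded in absolute value by $Cp$, as one sees by taking $\bw=0$ or $\bu=0$. We may thus take the expectation of their difference:
\[
\varepsilon EQ(\hat\bw^\delta)\ge E\Phi(\varepsilon)-E\Phi(0)\ge\varepsilon EQ(\bar\bw)-\varepsilon^2p/(2\lambda)-o(p).
\]
The error is uniform in $f$. Divide by $\varepsilon p$, and let $p\to\infty$ and then $\varepsilon\to0$. The same bound holds for $-f$, and Kantorovich--Rubinstein duality completes the proof.
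\end{proof}

\subsection*{Removal of the cut-off}

From now on $o_\delta(1)$ denotes a quantity whose upper limit as $p\to\infty$ tends to zero with $\delta$. In the next lemma, constants do not depend on $\delta$.

\begin{lemma}\label{trunc}
There is a coupling under which $E\|\hat\bw-\hat\bw^\delta\|^2=p\,o_\delta(1)$.
\end{lemma}

\begin{proof}
Call row $i$ \emph{bad} if $\max_j|\epsilon_{ij}|>1/\delta$. By \eqref{tail}, this has probability $o_\delta(1)$. Let $\bw^\circ$ minimize \eqref{class} with the bad rows deleted. It satisfies \eqref{ball}. Since $V\ge0$, strong convexity gives
\begin{equation}\label{bad}
\frac\lambda2\|\hat\bw-\bw^\circ\|^2\le\sum_{i\text{ bad}}V(y_i\bx_i^T\bw^\circ)\le\sum_{i\text{ bad}}\big\{V(0)+|\bx_i^T\bw^\circ|\big\}.
\end{equation}
By Assumption~\ref{a2}(a), the means contribute at most $C\sqrt p$ times the square root of the number of bad rows.

On the event that $i$ is bad, $\bw^\circ$ is a function of the other rows. Fix $\bw$ with $\|\bw\|\le C\sqrt p$ and a level $b$. The Gaussian noise and the entries with $|\epsilon_{ij}|\le b$ contribute to $\bx_i^T\bw$ a variable of $L^2$ norm at most $C_b$. The other entries contribute a variable of $L^1$ norm at most $CpE[|\epsilon|1\{|\epsilon|>b\}]$. The expected contribution of the noise in row $i$ to \eqref{bad} is thus at most
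\[
C_b\,P(i\text{ bad})^{1/2}+CpE[|\epsilon|1\{|\epsilon|>b\}].
\]
Since $b$ is arbitrary, the expectation of \eqref{bad} is $p\,o_\delta(1)$. The same argument, with the same $\bw^\circ$, applies to the estimator $\bw'$ computed from the entries $\epsilon_{ij}1\{|\epsilon_{ij}|\le1/\delta\}$. Hence $E\|\hat\bw-\bw'\|^2=p\,o_\delta(1)$.

The restriction of $pP(\epsilon\in\cdot)$ to $\{\delta<|a|\le1/\delta\}$ converges weakly to $\nu_y^\delta$. We can therefore couple $\epsilon_{ij}1\{\delta<|\epsilon_{ij}|\le1/\delta\}$ with the total edge weight between $i$ and $j$, with mean square error $o(1/p)$. Do this independently for all pairs. Let $\mathbf N$ be the difference of the noise matrices that define $\bw'$ and $\hat\bw^\delta$. By centering and \eqref{tail}, its independent entries satisfy $p|EN_{ij}|\le\kappa$ and $pEN_{ij}^2\le\kappa^2$, with $\kappa=o_\delta(1)$.

For any such matrix, with rows $\mathbf N_i$, symmetrization and the contraction principle \citep{LT} give
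\begin{equation}\label{twoone}
E\sup_{\|\bv\|\le\sqrt p}\|\mathbf N\bv\|_1\le\sup_{\|\bv\|\le\sqrt p}E\|\mathbf N\bv\|_1+4\sqrt p\,E\Big\|\sum_i\pm\mathbf N_i\Big\|\le2\kappa n+4\kappa\sqrt{np},
\end{equation}
where the signs are independent and uniform. Apply this to each class, and recall that $0\le V-V_\delta\le\delta/2$. On the ball \eqref{ball}, the objectives of $\bw'$ and $\hat\bw^\delta$ then have a uniform distance of expectation $p\,o_\delta(1)$. By strong convexity, $\lambda\|\bw'-\hat\bw^\delta\|^2$ is at most twice that distance.
\end{proof}

\section*{Proof of Theorem \ref{main}}

Existence was shown after Lemma~\ref{stab}. For fixed $\delta$, Propositions \ref{jumps} and \ref{gauss} give $W_1(\hat\bw^\delta/\sqrt p,\tilde\bw/\sqrt p)\to0$. Both vectors have bounded fourth moments, by \eqref{ball} and \eqref{apriori}, so the same holds for $W_2$. Lemma~\ref{trunc} now gives \eqref{W2}. For \eqref{conc}, combine the second assertion of Proposition~\ref{jumps} with the couplings of Proposition~\ref{gauss} and Lemma~\ref{trunc}.

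Suppose finally that $\nu_\pm$ are finite with bounded support and that $\ell$ is strongly convex. The existence proof and both propositions then apply with $\delta=0$. The centered compound Poisson noise that defines $\hat\bw^0$ satisfies Assumption~\ref{a2}(b) with the same $\nu_\pm$. By Lemma~\ref{trunc}, both $\hat\bw$ and $\hat\bw^0$ are within $\sqrt p\,o_\delta(1)$ of $\hat\bw^\delta$ in $W_2$. Hence $W_2(\hat\bw,\hat\bw^0)=o(\sqrt p)$, which proves the last assertion. \hfill$\blacksquare$

\section*{Proof of Corollary \ref{prec}}

Splitting the entries as in Lemma~\ref{trunc} gives $E|\bx^T\bw|\le C\|\bw\|/\sqrt p$ for fixed $\bw$, with $C$ independent of $\delta$. Replace $\hat\bw$ by $\hat\bw^\delta$. Then replace the sources of the new observation by their centered compound Poisson versions, using the coupling of that lemma. The margin changes by $o_\delta(1)$ in $L^1$.

For fixed $\delta$ and $\bw$, the modified margin has characteristic function $\exp\Theta_t(\bw)$, where
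\[
\Theta_t(\bw)=\mathrm it\,\bw^T\bmu_0^\delta-\frac{t^2}{2p}\bw^T\bS_y\bw+\frac1p\sum_{j\in N_y}\int(e^{\mathrm itav_j}-1)\,\nu_y^\delta(da).
\]
The real and imaginary parts of $p\Theta_t$ are constant multiples of observables. Propositions \ref{jumps} and \ref{gauss} give $\Theta_t(\hat\bw^\delta)-E\Theta_t(\tilde\bw)\to0$ in probability for every $t$. By \eqref{eq1} and \eqref{eq2}, $\exp E\Theta_t(\tilde\bw)$ is the characteristic function of \eqref{margin}. Both families of laws have bounded second moments. L\'evy's continuity theorem, applied along subsequences, shows that their L\'evy distance tends to zero in probability. Letting $\delta\downarrow0$ finishes the proof. \hfill$\blacksquare$

\end{document}
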